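# On critical points of low-rank optimization problems for elliptic operators with variable coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees against spurious local minima that rest on restricted isometry do not apply to discretized elliptic equations, whose condition numbers grow under mesh refinement. We replace restricted isometry by a matrix form of elliptic regularity: the operator has to be coercive and bounded relative to a Kronecker sum, in two norms that each carry one additional derivative. Its condition number and its Kronecker rank are arbitrary. If the solution has rank $r$, then a search rank $k$ of order $r\log\kappa$ excludes all spurious local minima. Here $\kappa$ measures the spectral range of the Kronecker sum, and the constant depends only on the ratio of the two ellipticity constants. For an arbitrary solution, the Frobenius error of every local minimizer is bounded by the smallest residual attainable at rank $r$, with a constant independent of $\kappa$. The assumption holds uniformly in the mesh width $h$ for quasi-uniform tensor product finite element discretizations of diffusion problems with a positive scalar Lipschitz coefficient, so that $k\gtrsim r\log(1/h)$ suffices. The logarithm cannot be removed from the general theorem. Lipschitz continuity cannot be weakened to Hölder continuity: coefficients arbitrarily close to one in a Hölder norm can produce spurious local minima at ranks polynomial in the matrix size, although the solution has rank one.

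## 1 Introduction

Let $\mathcal A$ be a symmetric positive definite linear operator on $\mathbb R^{m\times n}$, equipped with the Frobenius inner product $\langle\cdot,\cdot\rangle$. The solution $X^*$ of the matrix equation $\mathcal A[X]=B$ is the minimizer of
$$
f(X)=\tfrac12\langle \mathcal A[X],X\rangle-\langle B,X\rangle. \tag{1.1}
$$
The example we have in mind is a tensor product discretization of
$$
-\operatorname{div}(a\nabla u)+cu=g\quad\text{in }\Omega=\Omega_1\times\Omega_2,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.2}
$$
For constant coefficients, $\mathcal A$ is a Kronecker sum, that is, an operator of the form
$$
\mathcal L[Z]=K_1Z+ZK_2 . \tag{1.3}
$$
For variable coefficients it has no comparable algebraic structure. In both cases its condition number is of order $h^{-2}$ for mesh width $h$.

### 1.1 Rank constrained elliptic problems

Write $\mathcal M_k$ for the manifold of matrices of rank $k\le\min(m,n)$, and $\mathcal M_{\le k}$ for its closure. When $X^*$ is well approximated by matrices of low rank, one can save much work by solving
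$$
\min_{X\in\mathcal M_{\le k}}f(X) \tag{1.4}
$$
with a local method, such as alternating least squares or Riemannian optimization; see [1, 9, 13]. Such methods can only be expected to find a local minimizer, or a critical point with positive semidefinite Hessian. The question is whether these points are accurate whenever accurate low-rank approximations exist.

Uschmajew and Vandereycken [12] answered this for operators that are close to the identity on low-rank matrices. They proved that if some $Y\in\mathcal M_{\le k}$ has residual $\|\mathcal A[Y]-B\|_F\le\varepsilon$, then every local minimizer on $\mathcal M_k$ lies within $O(\varepsilon)$ of $Y$. They left open the badly conditioned matrix equations of numerical linear algebra, which were among their motivations.

### 1.2 Contributions and existing results

We prove an estimate of the same form for a class of operators that includes discretizations of (1.2). Fix symmetric matrices $K_1,K_2\succeq I$ and put $\kappa=\max(\|K_1\|_2,\|K_2\|_2)$. Our assumption, Definition 3.1, says that $\mathcal A$ is coercive and bounded relative to $\mathcal L$ when it is tested with $K_1Z$, and when it is tested with $ZK_2$. The ratio of the two constants need not be close to one. Under this assumption, every local minimizer $X$ of (1.4) satisfies
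$$
\|X-X^*\|_F\le C\min_{\operatorname{rank}Y\le r}\|\mathcal A[Y]-B\|_F
\qquad\text{whenever}\qquad k\ge C\,r\,(1+\log\kappa), \tag{1.5}
$$
where $C$ depends only on these two constants (Corollary 3.6). In particular, there are no spurious local minima if $\operatorname{rank}X^*\le r$.

The most general statement is Theorem 3.5. It covers approximate second-order critical points. It also replaces $\kappa$ by the largest eigenvalue of $K_1$ or $K_2$ that is present in $Y$, so the rank condition need not involve the discretization.

In Section 4 we verify the assumption for (1.2) with a positive Lipschitz coefficient $a$ and a bounded coefficient $c\ge0$. The domains $\Omega_i$ may have any dimension. The constants are uniform for quasi-uniform finite elements and for eigenfunction bases.

Three features of the result are necessary. The logarithm is needed already for $r=1$ (Proposition 3.8). A Hölder bound on $a$ does not suffice, so neither does spectral equivalence to the Laplacian, however tight (Theorem 4.5). Finally, the residual cannot be measured in a Sobolev norm of negative order (Remark 4.6).

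The closest earlier results concern rank overparametrization under restricted isometry. Zhang [14, 15] and McRae and Zhang [11] showed that spurious second-order critical points are absent if the restricted condition number is less than $1+2\sqrt{k/r}$, and that this threshold is sharp for general operators; see also [8]. For (1.2) it asks for $k\gtrsim rh^{-4}$. A change of bases in the rows and columns cannot reduce the restricted condition number below order $h^{-1}$, as one sees from the four products of extreme eigenvectors of $K_1$ and $K_2$. The requirement then becomes $k\gtrsim rh^{-2}$, which for a planar problem still exceeds the size of the matrix. By comparison, (1.5) asks for $k\gtrsim r\log(1/h)$.

McRae [10] requires the upper isometry bound only on the tangent space at the solution, but with a ratio of constants below about $1.42$. Other recent results use the structure of a particular problem, such as distance geometry [6]. For elliptic equations, adaptive low-rank solvers with error and rank guarantees are available [1, 2]. They control ranks by truncation and do not describe the local minima of (1.4). We know of no previous estimate of the type (1.5) for variable coefficients.

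Our proof uses three known ideas. The Hessian bounds the smallest singular value of a local minimizer from below [12, Proposition 2.9]. Overparametrization bounds it from above [11, 14]. A Kronecker sum maps a matrix into its own tangent space, a fact that is used for parabolic problems in [3].

The new step is to apply these ideas separately at every spectral scale $t$, after a rescaling that preserves rank. We show that at every scale the error of a critical point is controlled by $\sqrt r$ times the *spectral* norm of the rescaled residual (Proposition 3.4). The difficult part of the error has low frequency in one variable and high frequency in the other, and it is handled by a reflection argument. If $k\gtrsim r\log\kappa$, then some scale contains many Ritz values of the column space of $X$. At that scale the two singular value bounds force the error to be small.

## 2 Properties of critical points

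### 2.1 Tangent space and normal matrices

The tangent space of $\mathcal M_k$ at $X$ consists of the matrices $CX+XD$ with arbitrary square matrices $C,D$. We call $R$ *normal at $X$* if it is orthogonal to this space, that is, if $X^TR=0$ and $RX^T=0$. The Riemannian gradient $\operatorname{grad}f(X)$ is the tangential part of $\mathcal A[X]-B$, and $X$ is *critical* if it vanishes. If $R$ denotes the normal part of $\mathcal A[X]-B$, the Riemannian Hessian is
$$
\mathcal H_X[Z,Z]=\langle Z,\mathcal A[Z]\rangle+2\langle R,ZX^+Z\rangle, \tag{2.1}
$$
where $X^+$ is the pseudoinverse; see [12, (2.11) and Appendix A]. At a critical point, (2.1) is the second derivative of $f$ along any smooth curve in $\mathcal M_k$ through $X$ with velocity $Z$.

We need two estimates for inner products with normal matrices.

**Lemma 2.1.** *Let $R$ be normal at $X$, and let $Z$ be the sum of a tangent vector at $X$ and a matrix of rank at most $s$. Then $|\langle R,Z\rangle|\le\sqrt s\,\|R\|_2\|Z\|_F$.*

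*Proof.* We may replace $Z$ by its normal part. This is obtained by multiplying $Z$ by orthogonal projections from both sides, so it has rank at most $s$ and Frobenius norm at most $\|Z\|_F$. Its nuclear norm is therefore at most $\sqrt s\|Z\|_F$. □

**Lemma 2.2.** *Let $R$ be normal at $X$, let $\operatorname{rank}Y\le r$, and let $Q_1,Q_2$ be orthogonal matrices. Put $E=X-Y$ and $F=E-Q_1EQ_2$. Then*
$$
|\langle R,F\rangle|\le\big(\sqrt{2r}\,\|R\|_2+\|R+Q_1RQ_2\|_F\big)\|F\|_F .
$$

*Proof.* Let $P$ be the orthogonal projection onto the column space of $Q_1X$, and $P'$ the one onto the row space of $X$. Since $R=R(I-P')$,
$$
\langle R,F\rangle=\langle R,(I-P)F(I-P')\rangle+\langle PR,F(I-P')\rangle .
$$
We have $(I-P)(X-Q_1XQ_2)(I-P')=0$, so $(I-P)F(I-P')$ has rank at most $2r$. This bounds the first term. Moreover, $(Q_1X)^TQ_1R=X^TR=0$, and hence $PR=P(R+Q_1RQ_2)$. This bounds the second term. □

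### 2.2 Points of smaller rank

At a local minimizer of (1.4) with rank less than $k$, all rank-one perturbations are feasible. Hence $\nabla f$ vanishes there and the point is $X^*$; compare [12, Proposition 2.4]. It therefore suffices to study points of $\mathcal M_k$.

The same reduction applies to second-order critical points of $(G,H)\mapsto f(GH^T)$, where $G$ and $H$ have $k$ columns. If $GH^T$ has rank less than $k$, then $\nabla f(GH^T)=0$ by [8, Theorem 2.3]. Otherwise the parametrization is a submersion onto $\mathcal M_k$ at $(G,H)$, and $GH^T$ is a critical point with positive semidefinite Riemannian Hessian. All our error bounds for local minimizers thus hold for these points too.

### 2.3 Weights and rescaling

For a function $w(\alpha,\beta)$ on $[1,\infty)^2$, define the symmetric linear map $Z\mapsto w\circ Z$ by
$$
w\circ(uv^T)=w(\alpha,\beta)\,uv^T\qquad\text{if }K_1u=\alpha u,\ K_2v=\beta v .
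$$
Thus $\alpha\circ Z=K_1Z$, $\beta\circ Z=ZK_2$ and $(\alpha+\beta)\circ Z=\mathcal L[Z]$. We call $w$ *additive* if it is the sum of a function of $\alpha$ and a function of $\beta$. In that case $w\circ X$ is tangent at $X$, and $\operatorname{rank}(w\circ Y)\le2\operatorname{rank}Y$.

Fix a scale $t\ge1$ and write $x=\alpha/t$, $y=\beta/t$. We will use the two weights
$$
w_0=\frac{x+y}{(1+x)(1+y)},\qquad w_1=\frac{x}{(1+x)^2}+\frac{y}{(1+y)^2}.
$$
The second one is additive. Direct calculation gives
$$
1-w_0=\frac{1+xy}{(1+x)(1+y)},\qquad \frac{w_1}{w_0}=\frac{1+xy+4xy/(x+y)}{(1+x)(1+y)} .
$$
Since $4xy\le(x+y)^2$, it follows that
$$
0<1-w_0\le w_1/w_0\le1 . \tag{2.2}
$$

With $D_i=(I+K_i/t)^{1/2}$, we rescale matrices and residuals by
$$
\hat Z=t\,D_1ZD_2,\qquad \mathcal D[R]=D_1^{-1}RD_2^{-1}.
$$
Both maps preserve rank and commute with weights, and $\mathcal D$ is a contraction in the Frobenius norm. If $R$ is normal at $X$, then $\mathcal D[R]$ is normal at $\hat X$. Furthermore,
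$$
\langle\mathcal D[R],\hat Z\rangle=t\langle R,Z\rangle,\qquad \mathcal D[\mathcal L[Z]]=w_0\circ\hat Z . \tag{2.3}
$$
Errors at scale $t$ are measured in the norm
$$
|Z|_t=\|\mathcal D[\mathcal L[Z]]\|_F=\|w_0\circ\hat Z\|_F .
$$
As $\alpha,\beta,t\ge1$, we have $(1+x)(1+y)\le(\alpha+\beta)^2$, and so
$$
\|Z\|_F\le|Z|_t\le\|\mathcal L[Z]\|_F . \tag{2.4}
$$

### 2.4 Estimates for the smallest singular value

The lower estimate is the case $j=1$ of [12, Proposition 2.9] in the rescaled variables. We include the short proof.

**Proposition 2.3.** *Assume $\mathcal A\preceq\Lambda\mathcal L$. Let $X\in\mathcal M_k$ be critical with residual $R=\mathcal A[X]-B$, and suppose that for some $\mu\ge0$*
$$
\mathcal H_X[Z,Z]\ge-\mu\langle Z,\mathcal L[Z]\rangle\quad\text{for all tangent vectors }Z. \tag{2.5}
$$
*Then $\|\mathcal D[R]\|_2\le(\Lambda+\mu)\,\sigma_k(\hat X)$ at every scale $t\ge1$.*

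*Proof.* Let $\omega=\|\mathcal D[R]\|_2$, which we may assume positive, and let $p,q$ be corresponding unit singular vectors. Let $u,v$ be unit singular vectors of $\hat X$ for $\sigma=\sigma_k(\hat X)$. By normality, $p$ and $q$ are orthogonal to the column and row space of $\hat X$, respectively. Define a curve $X(s)$ in $\mathcal M_k$ by
$$
\hat X(s)=\hat X+\sigma\big[(u+sp)(v-sq)^T-uv^T\big].
$$
Its velocity $Z$ at $s=0$ satisfies $\|\hat Z\|_F^2=2\sigma^2$, and $\hat X''(0)=-2\sigma pq^T$. By (2.3),
$$
t\,\mathcal H_X[Z,Z]=t\langle Z,\mathcal A[Z]\rangle-2\sigma\omega,\qquad t\langle Z,\mathcal L[Z]\rangle=\langle\hat Z,w_0\circ\hat Z\rangle\le2\sigma^2 .
$$
Hence (2.5) gives $2\sigma\omega\le2(\Lambda+\mu)\sigma^2$. □

For the upper estimate, write $X=USV^T$, where $U$ and $V$ have orthonormal columns $u_i$ and $v_j$, chosen such that
$$
U^TK_1U=\operatorname{diag}(\alpha_1,\dots,\alpha_k),\qquad V^TK_2V=\operatorname{diag}(\beta_1,\dots,\beta_k).
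$$
The matrix $S$ need not be diagonal. We call $\alpha_1,\dots,\alpha_k\ge1$ the *Ritz values* of $X$.

**Proposition 2.4.** *Let $X\in\mathcal M_k$, $\operatorname{rank}Y\le r$, $E=X-Y$ and $t\ge1$.*

(i) *If $X$ has $k'>2r$ Ritz values in $[t,2t)$, then $\sqrt{k'-2r}\;\sigma_k(\hat X)\le5|E|_t$.*

(ii) *If $X$ has $k'>2r$ Ritz values in $[t,\infty)$, then $\sqrt{k'-2r}\;\sigma_k(\hat X)\le2\|\mathcal L[E]\|_F$.*

*Proof.* Put $x_i=\alpha_i/t$ and $y_j=\beta_j/t$. The vectors $\tilde u_i=D_1u_i/\sqrt{1+x_i}$ are orthonormal, and so are the vectors $\tilde v_j=D_2v_j/\sqrt{1+y_j}$. In these bases $\hat X$ has the $k\times k$ coefficient matrix
$$
M_{ij}=t\sqrt{(1+x_i)(1+y_j)}\;S_{ij}.
$$
Let $M'$ consist of the $k'$ rows that belong to the Ritz values in question. All $k'$ singular values of $M'$ are at least $\sigma_k(\hat X)$. Its Frobenius distance from the matrices of rank at most $2r$ is therefore at least $\sqrt{k'-2r}\,\sigma_k(\hat X)$. We bound this distance from above, using
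$$
\alpha_iS_{ij}=u_i^TK_1Xv_j,\qquad \beta_jS_{ij}=u_i^TXK_2v_j,\qquad \alpha_i\beta_jS_{ij}=u_i^TK_1XK_2v_j .
$$

(i) Divide the columns of $M'$ into two groups and write
$$
M_{ij}=\begin{cases}\dfrac{(1+x_i)(1+y_j)}{x_i}\;\tilde u_i^T\mathcal D[K_1X]\tilde v_j,&y_j\le3/2,\\[3mm]
\dfrac{(1+x_i)(1+y_j)}{y_j}\;\tilde u_i^T\mathcal D[XK_2]\tilde v_j,&y_j>3/2.\end{cases}
$$
Substitute $X=Y+E$ on the right. Each prefactor is the product of a function of $i$ and a function of $j$, so $Y$ contributes rank at most $r$ in each group. For $1\le x_i<2$ the prefactors are at most $5$. The contribution of $E$ thus has squared norm at most
$$
25\big(\|\mathcal D[K_1E]\|_F^2+\|\mathcal D[EK_2]\|_F^2\big)\le25|E|_t^2 .
$$

(ii) Here we use
$$
M_{ij}=\begin{cases}\dfrac{\sqrt{(1+x_i)(1+y_j)}}{x_i}\;u_i^TK_1Xv_j,&y_j\le1,\\[3mm]
\sqrt{\dfrac{(1+x_i)(1+y_j)}{x_iy_j}}\;\dfrac{u_i^TK_1XK_2v_j}{\sqrt{\alpha_i\beta_j}},&y_j>1.\end{cases}
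$$
Again $Y$ contributes rank at most $2r$ in total. For $x_i\ge1$ the prefactors are at most $2$. The systems $K_1^{1/2}u_i/\sqrt{\alpha_i}$ and $K_2^{1/2}v_j/\sqrt{\beta_j}$ are orthonormal. Hence the contribution of $E$ has squared norm at most
$$
4\big(\|K_1E\|_F^2+\|K_1^{1/2}EK_2^{1/2}\|_F^2\big)\le4\|\mathcal L[E]\|_F^2. \qquad\square
$$

## 3 Regular ellipticity and its implications for critical points

### 3.1 Regular ellipticity

**Definition 3.1.** Let $0<\lambda\le\Lambda$. A positive weight $w$ is *admissible* for the symmetric operator $\mathcal A$ if, for all $Z,Z'$,
$$
\langle\mathcal A[Z],w\circ Z\rangle\ge\lambda\,\langle\mathcal L[Z],w\circ Z\rangle, \tag{3.1}
$$
$$
\langle\mathcal A[Z],w\circ Z'\rangle\le\Lambda\,\langle\mathcal L[Z],w\circ Z\rangle^{1/2}\langle\mathcal L[Z'],w\circ Z'\rangle^{1/2}. \tag{3.2}
$$
We call $\mathcal A$ *$(\lambda,\Lambda)$-regularly elliptic* if the two weights $w=\alpha$ and $w=\beta$ are admissible. We then write $\gamma=\Lambda/\lambda$.

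For $w=1$, conditions (3.1) and (3.2) express spectral equivalence to $\mathcal L$. For $w=\alpha$ and $w=\beta$, they correspond to the usual proof of $H^2$ regularity, in which the equation is tested with second derivatives. The operator $\mathcal L$ itself has $\lambda=\Lambda=1$.

The two conditions imply many others, with no loss in the constants. This is a form of exact interpolation of quadratic norms [7]. The direct argument below is that of convex invertible cones [5].

**Lemma 3.2.** *If $\mathcal A$ is $(\lambda,\Lambda)$-regularly elliptic, then the weights $1$ and $\alpha+\beta$ are admissible, and so are $w_0$ and $w_1$ at every scale $t$. In particular, $\lambda\mathcal L\preceq\mathcal A\preceq\Lambda\mathcal L$.*

*Proof.* Maximizing over $Z'$ shows that (3.2) is equivalent to
$$
\Big\langle\mathcal A[Z],\frac{w}{\alpha+\beta}\circ\mathcal A[Z]\Big\rangle\le\Lambda^2\langle\mathcal L[Z],w\circ Z\rangle. \tag{3.3}
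$$
Both (3.1) and (3.3) are linear in $w$. Admissibility is therefore preserved under sums, positive multiples and positive pointwise limits.

Now regard $w$ as an operator and put $\mathcal G_w=w^{1/2}\mathcal L^{-1/2}\mathcal A\mathcal L^{-1/2}w^{-1/2}$. Admissibility means that the symmetric part of $\mathcal G_w$ is at least $\lambda$ and that its norm is at most $\Lambda$. Since $\mathcal G_{1/w}$ is the adjoint of $\mathcal G_w$, admissibility is also preserved under $w\mapsto1/w$.

The iteration $w\mapsto(w+1/w)/2$, started from $w=\alpha$, converges pointwise to $1$. So $1$ is admissible. The remaining claims follow from
$$
w_0=\Big(1+\frac1{x+y}+\frac1{1/x+1/y}\Big)^{-1},\qquad w_1=\frac1{x+2+1/x}+\frac1{y+2+1/y}. \qquad\square
$$

We say that $Y$ has *bandwidth* $T\ge1$ if its columns and rows are combinations of eigenvectors of $K_1$ and $K_2$, respectively, with eigenvalues at most $T$. Every matrix has bandwidth $\kappa$. Given $r\ge1$, $T\ge1$ and $\mu\ge0$, our condition on the search rank is
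$$
k\ge17000\,\gamma^2\Big(\gamma+\frac\mu\lambda\Big)^2\,r\,\big(1+\lceil\log_2T\rceil\big). \tag{3.4}
$$
The numerical constant has not been optimized and is far larger than the ranks used in practice. What matters here is the dependence on $r$ and $T$.

### 3.2 Solutions of low rank

**Theorem 3.3.** *Let $\mathcal A$ be $(\lambda,\Lambda)$-regularly elliptic. Assume that $X^*$ has rank at most $r$ and bandwidth $T$, and that (3.4) holds. Then $X^*$ is the only local minimizer of $f$ on $\mathcal M_{\le k}$. At every critical point $X\in\mathcal M_k$ there is a tangent vector $Z$ with*
$$
\mathcal H_X[Z,Z]<-\mu\langle Z,\mathcal L[Z]\rangle .
$$

*Proof.* If a critical point $X\in\mathcal M_k$ satisfied (2.5), then Theorem 3.5 below, with $Y=X^*$, would give $X=X^*$. This is impossible because $k>r$. Points of smaller rank were treated in Section 2.2. □

### 3.3 General case

The next proposition is the main step. It uses only first-order criticality, and it bounds a Frobenius norm of the error by a spectral norm of the residual, with a factor that does not depend on $k$ or $\kappa$.

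**Proposition 3.4.** *Let $\mathcal A$ be $(\lambda,\Lambda)$-regularly elliptic, let $X\in\mathcal M_k$ be critical, and let $\operatorname{rank}Y\le r$ and $t\ge1$. Put*
$$
E=X-Y,\qquad \varepsilon=\|\mathcal A[Y]-B\|_F,\qquad \omega=\|\mathcal D[\mathcal A[X]-B]\|_2 .
$$

(i) *We have $\lambda|E|_t\le13\gamma\sqrt r\,\omega+16\gamma\varepsilon$.*

(ii) *If $Y$ has bandwidth $t$, then $\lambda\|\mathcal L[E]\|_F\le6\sqrt r\,\omega+\varepsilon$.*

*Proof.* Write $R=\mathcal A[X]-B$, $\tilde R=\mathcal D[R]$ and $\theta=\sqrt{2r}\,\omega$. Then $\tilde R$ is normal at $\hat X$, and
$$
\|\tilde R-\mathcal D[\mathcal A[E]]\|_F\le\varepsilon. \tag{3.5}
$$
Lemma 2.1 gives
$$
|\langle\tilde R,w\circ\hat E\rangle|\le\theta\,\|w\circ\hat E\|_F\qquad\text{for every additive }w. \tag{3.6}
$$
For admissible $w$, we multiply (3.1) and (3.3) by $t$ and use (2.3) to obtain
$$
\lambda\|\sqrt{w_0w}\circ\hat E\|_F^2\le\langle\mathcal D[\mathcal A[E]],w\circ\hat E\rangle, \tag{3.7}
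$$
$$
\|\sqrt{w/w_0}\circ\mathcal D[\mathcal A[E]]\|_F\le\Lambda\|\sqrt{w_0w}\circ\hat E\|_F . \tag{3.8}
$$

We prove (i) in three steps.

*Step 1: testing with $w_1$.* Let $\Psi=\|\sqrt{w_0w_1}\circ\hat E\|_F$. Since $w_1$ is additive and $w_1\le w_0$, the estimates (3.5)–(3.7) give
$$
\lambda\Psi^2\le(\theta+\varepsilon)\|w_1\circ\hat E\|_F\le(\theta+\varepsilon)\Psi .
$$
By (2.2), (3.5) and (3.8), it follows that
$$
\psi:=\|\sqrt{1-w_0}\circ\tilde R\|_F\le\Lambda\Psi+\varepsilon\le\gamma\theta+2\gamma\varepsilon. \tag{3.9}
$$
This controls $\tilde R$ except where $w_0$ is close to one, that is, where one of $\alpha,\beta$ is far below $t$ and the other far above.

*Step 2: reflection.* Let $Q_i$ act as $+1$ on the eigenvectors of $K_i$ with eigenvalue at most $t$, and as $-1$ on the others. Let $\chi(\alpha,\beta)=1$ if exactly one of $\alpha,\beta$ exceeds $t$, and $\chi=0$ otherwise. Then
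$$
Z-Q_1ZQ_2=2\chi\circ Z,\qquad Z+Q_1ZQ_2=2(1-\chi)\circ Z .
$$
From
$$
w_0=\frac12-\frac{(1-x)(1-y)}{2(1+x)(1+y)}
$$
we see that $w_0\ge1/2$ where $\chi=1$, and $w_0\le1/2$ where $\chi=0$. Checking both cases gives
$$
\chi\le2w_0,\qquad 1-\chi\le\sqrt{2(1-w_0)},\qquad |w_0-\chi|\le w_0\sqrt{2(1-w_0)} .
$$
Apply Lemma 2.2 to $\hat X$, $\hat Y$ and $\tilde R$. With the first two inequalities this yields
$$
|\langle\tilde R,\chi\circ\hat E\rangle|\le(\theta+2\sqrt2\,\psi)\,\|\chi\circ\hat E\|_F\le(2\theta+4\sqrt2\,\psi)\,|E|_t .
$$
The third inequality and the Cauchy–Schwarz inequality give
$$
|\langle\tilde R,(w_0-\chi)\circ\hat E\rangle|\le\sqrt2\,\psi\,|E|_t .
$$

*Step 3: testing with $w_0$.* By (3.5), (3.7) and Step 2,
$$
\lambda|E|_t^2\le\langle\tilde R,w_0\circ\hat E\rangle+\varepsilon|E|_t\le(2\theta+5\sqrt2\,\psi+\varepsilon)|E|_t .
$$
Inserting (3.9) and using $\gamma\ge1$, we find
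$$
\lambda|E|_t\le(2+5\sqrt2)\gamma\theta+(1+10\sqrt2)\gamma\varepsilon ,
$$
which implies (i).

For (ii), let $w_2=x\mathbf 1_{\{x\le1\}}+y\mathbf 1_{\{y\le1\}}$. The additive weight $x+y-w_2$ annihilates $Y$ and maps $X$ to a tangent vector. Therefore
$$
\langle R,\mathcal L[E]\rangle=t\langle R,w_2\circ E\rangle=\langle\tilde R,w_2\circ\hat E\rangle .
$$
Since $w_2\le4w_1\le4w_0$, the right-hand side is at most $4\theta|E|_t\le4\theta\|\mathcal L[E]\|_F$ by (3.6) and (2.4). Admissibility of $\alpha+\beta$ now gives
$$
\lambda\|\mathcal L[E]\|_F^2\le\langle\mathcal A[E],\mathcal L[E]\rangle\le(4\theta+\varepsilon)\|\mathcal L[E]\|_F ,
$$
and (ii) follows. □

We can now prove the main result.

**Theorem 3.5.** *Let $\mathcal A$ be $(\lambda,\Lambda)$-regularly elliptic, let $B$ be arbitrary, and assume (3.4). Let $X\in\mathcal M_k$ be any point at which the Hessian bound (2.5) holds. Then every $Y$ of rank at most $r$ and bandwidth $T$ satisfies*
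$$
\|X-Y\|_F\le\frac{32\gamma}{\lambda}\Big(\|\mathcal A[Y]-B\|_F+\|\operatorname{grad}f(X)\|_F\Big).
$$

*Proof.* Replacing $B$ by $B+\operatorname{grad}f(X)$ makes $X$ critical and, by (2.1), leaves $\mathcal H_X$ unchanged. So we may assume that $X$ is critical. We use the notation of Proposition 3.4.

Let $J=1+\lceil\log_2T\rceil$. The $J$ intervals
$$
[2^j,2^{j+1})\quad(0\le j\le J-2),\qquad[2^{J-1},\infty)
$$
cover all Ritz values of $X$. One of them contains $k'\ge k/J$ Ritz values. Let $t$ be its left endpoint. By (3.4),
$$
\sqrt{k'-2r}\ge130\,\gamma\,\frac{\Lambda+\mu}{\lambda}\,\sqrt r .
$$
Put $e=|E|_t$ if the interval is bounded. Otherwise put $e=\|\mathcal L[E]\|_F$, and note that $Y$ has bandwidth $t\ge T$ in this case. In both cases, Propositions 2.3 and 2.4 give
$$
\omega\le(\Lambda+\mu)\,\sigma_k(\hat X)\le\frac{5(\Lambda+\mu)\,e}{\sqrt{k'-2r}}\le\frac{\lambda e}{26\,\gamma\sqrt r}.
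$$
Proposition 3.4 then yields
$$
\lambda e\le13\gamma\sqrt r\,\omega+16\gamma\varepsilon\le\tfrac12\lambda e+16\gamma\varepsilon .
$$
Thus $e\le32\gamma\varepsilon/\lambda$, and $\|E\|_F\le e$ by (2.4). □

**Corollary 3.6.** *Let $\mathcal A$ be $(\lambda,\Lambda)$-regularly elliptic and assume (3.4) with $\mu=0$. Then every local minimizer $X$ of (1.4) satisfies*
$$
\|X-X^*\|_F\le\frac{33\gamma}{\lambda}\min_Y\|\mathcal A[Y]-B\|_F ,
$$
*where $Y$ ranges over the matrices of rank at most $r$ and bandwidth $T$. For $T=\kappa$ these are all matrices of rank at most $r$.*

*Proof.* If $\operatorname{rank}X<k$, then $X=X^*$. Otherwise combine Theorem 3.5 with the bound $\|Y-X^*\|_F\le\|\mathcal A[Y]-B\|_F/(2\lambda)$, which follows from $\mathcal A\succeq\lambda\mathcal L\succeq2\lambda\,\mathsf{Id}$. □

*Remark 3.7.* Theorem 3.5 extends to any $C^2$ function $f$ whose Euclidean Hessians are all $(\lambda,\Lambda)$-regularly elliptic, with $\nabla f(Y)$ in place of $\mathcal A[Y]-B$. Proposition 2.3 uses only the Hessian at $X$. In Proposition 3.4, one takes for $\mathcal A$ the average of the Hessians over the segment from $Y$ to $X$. Conditions (3.1) and (3.2) are preserved by this averaging.

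### 3.4 Necessity of the logarithm

**Proposition 3.8.** *For every $k\ge1$ there is a problem with $\mathcal A=\mathcal L$, $\kappa=2^{10k}$ and $\operatorname{rank}X^*=1$ that has a strict local minimizer $X\ne X^*$ on $\mathcal M_k$.*

*Proof.* Let $K_1=K_2=\operatorname{diag}(d_0,\dots,d_k)$ with $d_i=32^{2i}$. Put $z_i=d_i^{1/4}$ and $C=\mathcal L^{-1}[zz^T]$, so that $C_{ij}=z_iz_j/(d_i+d_j)$. For every $i$,
$$
\sum_{j\ne i}\frac{\sqrt{d_id_j}}{d_i+d_j}\le\frac2{31}. \tag{3.10}
$$
Gershgorin's theorem, applied after scaling $C$ to unit diagonal, shows that $C\succeq\frac12\operatorname{diag}(C_{ii})$. Hence $C^{-1}\preceq\operatorname{diag}(4\sqrt{d_i})$. Define
$$
X^*=\frac{Czz^TC}{z^TCz},\qquad B=\mathcal L[X^*],\qquad X=X^*-C .
$$
The matrix $X$ is symmetric, has rank $k$, and its kernel is spanned by $z$. Its residual is $-zz^T$, so $X$ is critical.

A tangent vector $Z$ satisfies $z^TZz=0$, so $Zz$ and $Z^Tz$ are orthogonal to $z$. For $v\perp z$ we have $XC^{-1}v=-v$. Thus $X^+$ and $-C^{-1}$ define the same bilinear form on $z^\perp$. If $W$ is the skew-symmetric part of $Z$, then (2.1) gives
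$$
\mathcal H_X[Z,Z]=\langle Z,\mathcal L[Z]\rangle+2(Z^Tz)^TC^{-1}Zz\ge\langle Z,\mathcal L[Z]\rangle-2(Wz)^TC^{-1}Wz .
$$
Since $W_{ii}=0$, the Cauchy–Schwarz inequality and (3.10) show that
$$
4\sqrt{d_i}\,(Wz)_i^2\le\frac8{31}\sum_j(d_i+d_j)W_{ij}^2 .
$$
Summing over $i$ and using $\langle W,\mathcal L[W]\rangle\le\langle Z,\mathcal L[Z]\rangle$, we obtain $\mathcal H_X[Z,Z]\ge\frac{15}{31}\langle Z,\mathcal L[Z]\rangle$. □

## 4 Application to diffusion problems

Consider (1.2) on bounded Lipschitz domains $\Omega_1,\Omega_2$, with $g\in L^2(\Omega)$ and scalar coefficients satisfying
$$
0<a_0\le a\le a_1,\qquad \operatorname{Lip}(a)\le M,\qquad 0\le c\le c_1 . \tag{4.1}
$$
In this section $\|\cdot\|$ is the $L^2$ norm, and $C_P$ is a Poincaré constant: $\|v\|\le C_P\|\nabla v\|$ on $H^1_0(\Omega)$.

Let $V_i\subset H_0^1(\Omega_i)$ be finite-dimensional. Using $L^2$-orthonormal bases, we identify $V_1\otimes V_2$ with $\mathbb R^{m\times n}$, so that the Frobenius norm is the $L^2$ norm. Ranks and local minimizers do not depend on the choice of bases. The Galerkin discretization is
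$$
\langle\mathcal A[Z],Z'\rangle=\int_\Omega a\nabla Z\cdot\nabla Z'+cZZ',\qquad\langle B,Z\rangle=\int_\Omega gZ .
$$

### 4.1 Lipschitz coefficients

Define the discrete Laplacian $S_i$ on $V_i$ by $\int(S_iv)z=\int\nabla v\cdot\nabla z$. We assume that for all $v,z\in V_i$ and all Lipschitz functions $\varphi$,
$$
\Big|\int_{\Omega_i}\varphi\,z\,S_iv-\int_{\Omega_i}\varphi\,\nabla z\cdot\nabla v\Big|\le C_*\operatorname{Lip}(\varphi)\,\|z\|\,\|\nabla v\| . \tag{4.2}
$$
If $V_i$ is spanned by Dirichlet eigenfunctions of the Laplacian, integration by parts gives (4.2) with $C_*=1$. For Lagrange finite elements of fixed degree on quasi-uniform simplicial meshes of a polytope, it holds with $C_*$ independent of the mesh width; see Appendix A.

**Proposition 4.1.** *Assume (4.1) and (4.2). Put $M'=C_*M+c_1C_P$, $\ell=\max(1,M'/a_0)$ and $K_i=S_i+\ell^2I$. Then $\mathcal A$ is regularly elliptic with*
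$$
\lambda=\frac{a_0}{2(1+2\ell^2C_P^2)},\qquad\Lambda=a_0+a_1+c_1C_P^2 .
$$

*Proof.* By symmetry it suffices to treat $w=\alpha$. Let $\nabla_i$ be the gradient on $\Omega_i$, let $\mathcal L_0[Z]=S_1Z+ZS_2$, and put
$$
[Z]^2=\|S_1Z\|^2+\|\nabla_1\nabla_2Z\|^2=\langle\mathcal L_0[Z],S_1Z\rangle .
$$
We have
$$
\langle\mathcal A[Z],S_1Z'\rangle=\int a\,\nabla_1Z\cdot\nabla_1S_1Z'+\int a\,\nabla_2Z\cdot S_1\nabla_2Z'+\int c\,Z\,S_1Z' .
$$
Fix the second variable and apply (4.2) on $\Omega_1$ with $\varphi=a$. In the first integral take $z=S_1Z'$ and $v=Z$. In the second, take for $z$ and $v$ the components of $\nabla_2Z$ and $\nabla_2Z'$. After integration over $\Omega_2$ we obtain
$$
\Big|\langle\mathcal A[Z],S_1Z'\rangle-\int a\,\big(S_1Z\,S_1Z'+\nabla_1\nabla_2Z:\nabla_1\nabla_2Z'\big)\Big|\le M'\|\nabla Z\|\,[Z'] . \tag{4.3}
$$
Let $\|Z\|_*^2=[Z]^2+\ell^2\|\nabla Z\|^2=\langle\mathcal L_0[Z],K_1Z\rangle$. Adding the term $\ell^2\langle\mathcal A[Z],Z'\rangle$, we deduce from (4.3) that
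$$
\langle\mathcal A[Z],K_1Z\rangle\ge\Big(a_0-\frac{M'}{2\ell}\Big)\|Z\|_*^2,\qquad
\langle\mathcal A[Z],K_1Z'\rangle\le\Big(a_1+c_1C_P^2+\frac{M'}{\ell}\Big)\|Z\|_*\|Z'\|_* .
$$
Finally, $\mathcal L_0\preceq\mathcal L\preceq(1+2\ell^2C_P^2)\mathcal L_0$, and both operators commute with multiplication by $K_1$. Hence
$$
\|Z\|_*^2\le\langle\mathcal L[Z],K_1Z\rangle\le(1+2\ell^2C_P^2)\|Z\|_*^2 .
$$
Since $M'/\ell\le a_0$, the claim follows. □

**Corollary 4.2.** *Assume (4.1), and let $V_1,V_2$ be Lagrange finite element spaces on quasi-uniform simplicial meshes of width $h\le1/2$. There is a constant $C$, depending only on the constants in (4.1), the domains, the degree and the mesh regularity, with the following property. If $r\ge1$ and $k\ge Cr\log(1/h)$, then every local minimizer $X$ of (1.4) satisfies*
$$
\|X-X^*\|\le C\min_{\operatorname{rank}Y\le r}\|\mathcal A[Y]-B\|_F .
$$
*In particular, if $\operatorname{rank}X^*\le r$, then $X^*$ is the only local minimizer.*

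*Proof.* The inverse inequality gives $\kappa\lesssim h^{-2}$. Apply Proposition 4.1 and Corollary 3.6. □

For eigenfunction bases we can state a bound in terms of the exact solution $u$, under a rank condition that does not involve the discretization. Since $-a\Delta u=g+\nabla a\cdot\nabla u-cu\in L^2(\Omega)$, the function $u$ belongs to the domain $D(\Delta)$ of the Dirichlet Laplacian. Define
$$
e_r(u)=\inf\{\|\Delta(u-v)\|:\ v\in D(\Delta),\ \operatorname{rank}v\le r\}.
$$
Let $P$ be the $L^2$ projection onto $V_1\otimes V_2$. Let $\Pi_T$ be the $L^2$ projection onto the span of those products of Dirichlet eigenfunctions whose two eigenvalues are at most $T$.

**Corollary 4.3.** *Assume (4.1), and let $V_1,V_2$ be spanned by Dirichlet eigenfunctions. There is a constant $C$, depending only on the constants in (4.1) and the domains, such that for $r\ge1$, $T\ge2$ and $k\ge Cr\log T$, every local minimizer $X$ of (1.4) satisfies*
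$$
\|X-u\|\le C\big(e_r(u)+\|(I-\Pi_T)\Delta u\|+\|(I-P)\Delta u\|\big).
$$

*Proof.* Let $v\in D(\Delta)$ have rank at most $r$. Then $Y=P\Pi_Tv$ has rank at most $r$ and bandwidth $T+\ell^2$. The projections commute with $\Delta$, so
$$
\|\Delta(u-Y)\|\le\|\Delta(u-v)\|+\|(I-\Pi_T)\Delta u\|+\|(I-P)\Delta u\| .
$$
The differential operator in (1.2) is bounded from $D(\Delta)$ to $L^2(\Omega)$. Thus $\|\mathcal A[Y]-B\|_F$ is at most a constant times $\|\Delta(u-Y)\|$, and so are $\|Y-X^*\|$ and $\|Y-u\|$. Now apply Corollary 3.6. □

The last term in Corollary 4.3 is a discretization error. If $u\in D((-\Delta)^{1+\eta})$ for some $\eta>0$, the middle term is $O(T^{-\eta})$. Up to the discretization error, all local minimizers then obey the following bounds, where $s,b,\vartheta>0$ and $b'$ is some positive constant.

| Best approximation error $e_r(u)$ | $L^2$ error of every local minimizer |
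|---|---|
| $0$ for some $r$ | $O(\exp(-b'k))$ |
| $O(\exp(-br^{\vartheta}))$ | $O(\exp(-b'k^{\vartheta/(1+\vartheta)}))$ |
| $O(r^{-s})$ | $O((k/\log k)^{-s})$ |

The three rows follow by choosing $r$ fixed, $r\sim k^{1/(1+\vartheta)}$ and $r\sim k/\log k$, respectively, with $\log T\sim k/r$.

*Remark 4.4.* On products of tori, with trigonometric polynomials and $c\ge c_0>0$, regular ellipticity holds uniformly also for a symmetric, uniformly positive definite, Lipschitz *matrix* coefficient $a$. Let $\partial_j$ run through the derivatives in the first group of variables. Integration by parts gives (4.3) with the principal term $\sum_j\int a\nabla\partial_jZ\cdot\nabla\partial_jZ'$ and with a constant times $\|Z\|_{H^1}[Z']$ on the right. The rest of the proof applies with $\|Z\|_{H^1}$ in place of $\|\nabla Z\|$.

### 4.2 Hölder coefficients

Let $\Omega=(0,\pi)^2$ and $c=0$. Let $V_1=V_2$ be spanned by $\phi_j(\xi)=\sqrt{2/\pi}\,\sin j\xi$ for $1\le j\le n$.

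**Theorem 4.5.** *Let $k\ge2$ be even, let $N>2^{15}k^2$ be an integer, and let $n\ge2N$. There is a smooth coefficient $a$ with*
$$
\|a-1\|_\infty\le32k/N,\qquad\operatorname{Lip}(a)\le64k,
$$
*such that the problem with exact solution $X^*=\phi_1\otimes\phi_1$ has a local minimizer $X$ on $\mathcal M_{\le k}$ with $\operatorname{rank}X=k$ and $\|\nabla X\|\le64\sqrt k/N$.*

The relative error of $X$ is thus close to one, both in $L^2$ and in the energy norm. For $0<s<1$, interpolation between the two bounds on $a$ gives $\|a-1\|_{C^{0,s}}\le96kN^{s-1}$. Take $N=\lfloor n/2\rfloor$. Then every $C^{0,s}$ neighborhood of the constant one contains coefficients with spurious local minima, for each even $k$ up to a constant times $n^{\min(1/2,\,1-s)}$.

*Proof.* Put $\delta=64/N$ and $N_j=N+3j$, and let
$$
a=1+\delta b,\qquad b(\xi_1,\xi_2)=\sum_{j=1}^{k/2}\cos(N_j\xi_1)\cos(N_j\xi_2).
$$
The bounds on $a$ are immediate. The set $\mathcal I=\{N_j\pm1:1\le j\le k/2\}$ consists of $k$ distinct integers in $[N,2N]$.

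The right-hand side is $B=2X^*+\delta G$ with $G=-\operatorname{div}(b\nabla X^*)$. Let $X_0=\delta(-\Delta)^{-1}G$. By the product formulas for sines and cosines, $G$ and $X_0$ are supported on $\mathcal I\times\mathcal I$ and are block diagonal. Their blocks for the indices $(p+1,p-1)$, where $p=N_j$, are
$$
\frac12\begin{bmatrix}p+1&-1\\-1&-(p-1)\end{bmatrix}
\qquad\text{and}\qquad
\frac\delta4\begin{bmatrix}\frac1{p+1}&-\frac1{p^2+1}\\-\frac1{p^2+1}&-\frac1{p-1}\end{bmatrix},
$$
respectively. The second block is symmetric with diagonal entries of opposite sign, so its singular values are at least $\delta/(4(p+1))$. Hence
$$
\sigma_k(X_0)\ge\frac\delta{8N},\qquad\|\nabla X_0\|^2=\delta\langle G,X_0\rangle\le\frac{k\delta^2}4 .
$$
Up to an additive constant,
$$
f(X)=\tfrac12\rho^2-2X_{11}+\frac\delta2\int b\,|\nabla X|^2,\qquad\rho=\|\nabla(X-X_0)\| . \tag{4.4}
$$

Consider the compact set of all $X\in\mathcal M_{\le k}$ with $\rho\le\delta/16$. On this set, the submatrix $X_{\mathcal{II}}$ differs from that of $X_0$ by at most $\rho/N$ in the Frobenius norm. Its smallest singular value is therefore at least $\delta/(16N)$. Consequently $X$ has rank $k$, and $X_{11}=X_{1\mathcal I}X_{\mathcal{II}}^{-1}X_{\mathcal I1}$. Since $\|X_{1\mathcal I}\|_2^2+\|X_{\mathcal I1}\|_2^2\le\rho^2/N^2$, we get
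$$
2|X_{11}|\le\frac{\rho^2}{N^2}\cdot\frac{16N}\delta=\frac{\rho^2}4 .
$$
Moreover, $\|\nabla X\|\le\delta\sqrt k$ on this set, so the last term in (4.4) is at most $\delta^3k^2/4$ in modulus. At points with $\rho=\delta/16$ it follows that
$$
f(X)-f(X_0)\ge\frac{\delta^2}{1024}-\frac{\delta^3k^2}2>0,
$$
because $\delta k^2<2^{-9}$. The minimum of $f$ over the compact set is thus attained at a point with $\rho<\delta/16$. This point is a local minimizer on $\mathcal M_{\le k}$. □

*Remark 4.6.* Keep the same $B$, but take $a=1$. The last term in (4.4) disappears, and the proof again gives a local minimizer $X$ with $\|\nabla X\|\le64\sqrt k/N$. The matrix $Y=\phi_1\otimes\phi_1$ has rank one, and it has bandwidth one with respect to $K_i=S_i$. Its residual $-\delta G$ satisfies
$$
\|(-\Delta)^{-s/2}\,\delta G\|\le64\sqrt k\,N^{-s}\qquad(s>0).
$$
As $N\to\infty$ with $k$ fixed, this tends to zero, while $\|X-Y\|\to1$. Hence the residual in Theorem 3.5 cannot be measured in any Sobolev norm of negative order, even for the Laplacian.

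## 5 Conclusion

For regularly elliptic operators, a large condition number costs only a logarithmic factor in the search rank. With this factor, the Frobenius error of every local minimizer is controlled by the best residual at the target rank, and solutions of low rank admit no spurious local minima. The class includes standard discretizations of diffusion problems with Lipschitz coefficients, and the Lipschitz condition is sharp on the Hölder scale.

The constants in (3.4) are large. We do not know the optimal dependence on $\gamma$, or whether the full product $r\log\kappa$ is needed when both factors are large. The argument concerns the separation of two groups of variables, and it does not cover tensor formats of higher order.

## A Proof of the commutator estimate for finite elements

We prove (4.2) by the standard superapproximation argument; compare [4]. The implied constants depend only on the dimension, the degree and the mesh regularity.

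Let $I_h$ be the nodal interpolant, so that $I_h(\varphi z)\in V_i$. On an element $\tau$, subtract from $\varphi$ its value at one vertex and call the result $\varphi_\tau$. Then $|\varphi_\tau|\le h\operatorname{Lip}(\varphi)$ on $\tau$, and on this element
$$
I_h(\varphi z)-\varphi z=I_h(\varphi_\tau z)-\varphi_\tau z,\qquad
\nabla I_h(\varphi z)-\varphi\nabla z=\nabla I_h(\varphi_\tau z)-\varphi_\tau\nabla z .
$$
Equivalence of norms for polynomials on the reference element gives
$$
\|I_h(\varphi_\tau z)\|_{L^2(\tau)}\lesssim h\operatorname{Lip}(\varphi)\|z\|_{L^2(\tau)} .
$$
Using the inverse inequality and summing over the elements, we obtain
$$
\|I_h(\varphi z)-\varphi z\|\lesssim h\operatorname{Lip}(\varphi)\|z\|,\qquad
\|\nabla I_h(\varphi z)-\varphi\nabla z\|\lesssim\operatorname{Lip}(\varphi)\|z\| .
$$
The inverse inequality also gives $\|S_iv\|\lesssim h^{-1}\|\nabla v\|$. By the definition of $S_i$,
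$$
\int\varphi z\,S_iv-\int\varphi\nabla z\cdot\nabla v
=\int\big(\varphi z-I_h(\varphi z)\big)S_iv+\int\big(\nabla I_h(\varphi z)-\varphi\nabla z\big)\cdot\nabla v .
$$
Both terms on the right are bounded by a constant times $\operatorname{Lip}(\varphi)\|z\|\|\nabla v\|$, which proves (4.2). □
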